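# The Critical Acceleration Factor of a Greedy Algorithm for Sparse Precision Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy inverse scale space algorithm GISS$^\rho$, used by Lv and Zhang to estimate sparse precision matrices, multiplies its event times by a factor $\rho\ge1$ in order to select many indices at once. We ask how large $\rho$ may be. For sparse condition number $\kappa$, we prove that the critical factor satisfies
$$\frac{\sqrt\kappa}{\sqrt\kappa-1}\le\rho_c(\kappa)\le\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The lower bound gives the exact asymptotics of $\rho_c-1$ as $\kappa\to\infty$, and the upper bound gives them as $\kappa\to1$. Below the lower bound, the algorithm stably recovers every $s$-sparse vector with $O(\kappa s)$ selected indices, without an incoherence assumption. Above the upper bound, it can select exponentially many false indices and stop at a wrong solution.

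**Keywords:** precision matrix estimation, inverse scale space method, greedy methods, sparse eigenvalues, acceleration.

## 1 Introduction

Sparse precision matrices are a standard model for dependence among many variables, and in high dimension the cost of estimating them matters as much as the accuracy. Let $X\in\mathbb R^p$ have covariance matrix $\Sigma_0$ and precision matrix $\Omega_0=\Sigma_0^{-1}$. We wish to estimate $\Omega_0$ from the sample covariance matrix $\Sigma_n$ of $n$ independent copies of $X$.

The CLIME estimator [3] solves one linear program for each column. Lv and Zhang [1] replaced these programs by the algorithm GISS$^\rho$ of Moeller and Zhang [2], a greedy version of the adaptive inverse scale space method [4]. The algorithm follows a dual variable until a new coordinate reaches $\pm1$. It multiplies that time by $\rho$ and selects every coordinate that has reached $\pm1$ by the later time.

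The factor $\rho$ is what makes the method fast. The error bound in [1] is stated for every $\rho\ge1$, but it does not limit the number of selected indices, and the support result there assumes mutual incoherence. Some limit on $\rho$ must be expected: as $\rho\to\infty$, the second step selects every coordinate with nonzero gradient. This leads to our question. *How large can $\rho$ be before GISS$^\rho$ stops being a sparse recovery algorithm?*

The closest earlier results concern other algorithms. The exact inverse scale space flow was analyzed under an irrepresentable condition in [5]. Under a sparse condition number $\kappa$, orthogonal matching pursuit succeeds within $O(s\kappa\log(2\kappa))$ single-index steps [6]. Regularized hard thresholding uses $O(\kappa s)$ indices and $O(\kappa\log(1/\epsilon))$ steps [7]; for its objective-value guarantee, the exponent of $\kappa$ in the sparsity is conditionally optimal [8]. Continuation methods decrease a threshold geometrically, and sufficient conditions on the ratio are known [9, 10, 11]. The accelerated method of [10] has complexity proportional to $\sqrt\kappa$ up to logarithmic factors. We know of no earlier determination of the critical factor for GISS$^\rho$.

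In this article we determine $\rho_c(\kappa)-1$ within a factor of two for every $\kappa$, and with the exact leading constant at both ends of the range of $\kappa$. A natural guess for $\rho_c$ is $(\sqrt\kappa+1)/(\sqrt\kappa-1)$, the reciprocal of the conjugate gradient rate. This guess is asymptotically right for nearly orthogonal designs. For large $\kappa$ it overestimates $\rho_c-1$ by a factor of two, because false indices that are selected after a delay can slow the decay of the residual.

Counting selected indices through a sparse eigenvalue is a standard device for the Lasso [12]. Our counterexample extends the chain used in lower bounds for first-order methods [13] by a second chain of false coordinates. The main new step in the positive results is a bound on the overshoot of the dual variable, obtained from alternating sums of consecutive updates.

Sections 2 and 3 fix the notation and the algorithm. Section 4 states the results, Section 5 evaluates them for the factors used in [1], and Section 6 concludes. The proofs are in the Appendix.

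## 2 Preliminary

### 2.1 Notations and definitions

We write $|x|_q$ for vector norms and $x_F$ for the restriction of $x$ to an index set $F$. For a matrix, $|A|_\infty$ is the largest absolute entry, $\|A\|_2$ is the spectral norm, and $\|A\|_{L_1}$ is the largest absolute column sum. The condition number of a positive definite matrix is $\operatorname{cond}(A)$.

Throughout, $H$ is a symmetric positive semidefinite matrix and $\|x\|_H^2=x^THx$. Our only assumption on $H$ is the following.

**(A) Sparse eigenvalue condition.** For an integer $m$, a number $\mu>0$ and $L=\kappa\mu$,
$$\mu|x|_2^2\le\|x\|_H^2\le L|x|_2^2\quad\text{for all }m\text{-sparse }x.$$

After scaling, (A) is the restricted isometry property with constant $\delta=(\kappa-1)/(\kappa+1)$. We assume $\kappa>1$ and put
$$\gamma=1/\rho,\qquad \theta=(1-\gamma)\sqrt\kappa .$$

### 2.2 CLIME estimator

Before symmetrization, column $i$ of CLIME minimizes $|\beta|_1$ subject to
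$$|\Sigma_n\beta-e_i|_\infty\le\lambda_n.\tag{1}$$
In [1], inequality (1) serves as a stopping rule. Columns are computed separately, so we study one column at a time.

## 3 Sparse precision matrix estimation by GISS$^\rho$

### 3.1 GISS$^\rho$ estimator

Given $(H,b)$, the *fit* on a set $I$ is the minimizer of $\frac12\beta^TH\beta-b^T\beta$ among vectors supported on $I$.

**Algorithm 1.** Start with $t_0=0$, $u(0)=0$ and $I_0=\emptyset$. For $k=0,1,\dots$:

1. Let $\beta_k$ be the fit on $I_k$ and let $g_k=b-H\beta_k$. If $g_k=0$, stop and set $t_{k+1}=\infty$.
2. Continue the dual variable by $u(t)=u(t_k)+(t-t_k)g_k$. Let $t^*_{k+1}$ be the first time at which $|u_j|=1$ for some $j\notin I_k$.
3. Set $t_{k+1}=\rho t^*_{k+1}$, except that $t_1=t_1^*$.
4. Set $I_{k+1}=\{j:|u_j(t_{k+1})|\ge1\}$.

We write $\beta(t)=\beta_k$ and $I(t)=I_k$ for $t\in[t_k,t_{k+1})$, and we call $g_k$ the gradient. For a linear system $A\beta=f$ one takes $(H,b)=(A^TA,A^Tf)$. The estimator of [1] takes $(H,b)=(\Sigma_n^2,\Sigma_ne_i)$ and stops at the first iterate satisfying (1).

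Since $g_k$ vanishes on $I_k$, the sets $I_k$ increase strictly. The definition also gives
$$t_k\le\gamma t_{k+1},\qquad |u_j(t)|\le1\quad\text{for }j\notin I_k,\ t\le\gamma t_{k+1}.\tag{2}$$
Multiplying $H$ or $b$ by a positive constant does not change the sets $I_k$.

### 3.2 Safe factors

We call $\rho$ **safe for $\kappa$** if there is a constant $C=C(\rho,\kappa)$ with the following property. For all $p$ and $s$, all $H$ satisfying (A) with $m\ge Cs$, and all $s$-sparse $\beta^*$, the run on $(H,H\beta^*)$ selects at most $Cs$ indices and ends at $\beta^*$. The **critical factor** is
$$\rho_c(\kappa)=\sup\{\rho_0:\text{ every }\rho\in[1,\rho_0]\text{ is safe for }\kappa\}.$$

## 4 Theoretical Analysis

### 4.1 Sparsity recovery properties

**Theorem 4.1.** For every $\kappa>1$,
$$1\le(\sqrt\kappa-1)\big(\rho_c(\kappa)-1\big)\le2 .$$
The middle expression tends to $1$ as $\kappa\to\infty$ and to $2$ as $\kappa\to1$.

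This follows from the next three theorems. The first allows noise. Let $\beta^*$ have support $S$ with $|S|\le s$, and put
$$\xi=b-H\beta^*,\qquad \nu=\max_{|F|\le m}|\xi_F|_2\le\sqrt m\,|\xi|_\infty .$$

**Theorem 4.2.** Suppose $\theta<1$. Let $R=38/(1-\theta)^2$, and assume (A) with $m\ge(1+R^2\kappa)s$. If $T>0$ and $T\nu\le\sqrt s$, then the run is well defined up to time $T$, and
$$|I(T)|\le R^2\kappa s,\qquad \sqrt\mu\,|\beta(T)-\beta^*|_2\le\|\beta(T)-\beta^*\|_H\le\frac{R\sqrt{s/\mu}}{T}.$$
If $\nu=0$, the run ends at $\beta^*$, and
$$|\beta_k-\beta^*|_2\le R\sqrt s\,|b|_\infty\,\mu^{-1}\rho^{-k}.$$
If $\nu=0$ and $\rho=1$, one may take $R=4$.

With $\theta=1/2$, the error bound halves every $O(\sqrt\kappa)$ steps. Each step costs one gradient and one fit on $O(\kappa s)$ indices. The order $\kappa s$ is optimal: for every $\rho$, the first step alone can select $\lfloor s(\kappa-1)^2/(4\kappa)\rfloor$ false indices (Remark A.4).

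**Theorem 4.3.** If $\rho\delta\le2-6\sqrt\delta$, then $\rho$ is safe for $\kappa$.

**Theorem 4.4.** Suppose
$$\theta>\min\Big\{\frac{2\sqrt\kappa}{\sqrt\kappa+1},\ 1+13\kappa^{-1/4}\Big\}.\tag{3}$$
There is $c_0=c_0(\rho,\kappa)>0$ such that the following hold for all sufficiently large $s$.

- **(a)** There is a covariance matrix $\Sigma_0$ of dimension $p\ge e^{c_0s}$ such that $\operatorname{cond}(\Sigma_0)^2<\kappa$, the column $\Omega_0e_1$ is $s$-sparse, and the run on $(\Sigma_0^2,\Sigma_0e_1)$ selects all $p$ indices. The sets $I_k$ are unchanged by small perturbations of $\Sigma_0$.
- **(b)** There are a matrix $H$ satisfying (A) with $m\ge e^{c_0s}$ and an $s$-sparse $\beta^*$ such that the run on $(H,H\beta^*)$ ends at a vector with at least $e^{c_0s}$ nonzero entries. Every fit in this run is unique.

Thus, under (3), even a restricted isometry property of exponentially large order does not ensure recovery.

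### 4.2 Asymptotic analysis

Both behaviors occur for the estimator of [1] with its own stopping rule.

**Corollary 4.5.** Fix a distribution with finite fourth moments, and let $n\to\infty$ and $\lambda_n\to0$. The following hold with probability tending to one.

- Suppose that $\operatorname{cond}(\Sigma_0)^2<\kappa$, $\theta<1$, $\sqrt n\lambda_n\to\infty$, and $\Omega_0e_i$ is $s$-sparse. Then the estimated $i$th column has at most $R^2\kappa s$ nonzero entries.
- For $\rho$ and $\Sigma_0$ as in Theorem 4.4(a), the estimated first column is the unregularized vector $\Sigma_n^{-1}e_1$.

For growing $p$ we stop at a prescribed time. We also consider $(H,b)=(\Sigma_n,e_i)$, which corresponds to the loss used in [14] and avoids squaring the condition number.

**Corollary 4.6.** Let $\Sigma_0$ have spectrum in $[\ell_-,\ell_+]\subset(0,\infty)$. Let $\omega=\Omega_0e_i$ be $s$-sparse with $|\omega|_1\le M$, and let $|\Sigma_n-\Sigma_0|_\infty\le\varepsilon$ with $\varepsilon>0$. There are $c,C>0$, depending only on $\rho$ and $\ell_\pm$, such that $\beta(c/\lambda)$ is $Cs$-sparse and $|\beta(c/\lambda)-\omega|_2\le C\sqrt s\,\lambda$ in each of these cases:

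- $(H,b)=(\Sigma_n^2,\Sigma_ne_i)$, $(1-\gamma)\ell_+/\ell_-<1$, $p\varepsilon\le c$, and $\lambda=\|\Sigma_n\|_{L_1}M\varepsilon$;
- $(H,b)=(\Sigma_n,e_i)$, $(1-\gamma)\sqrt{\ell_+/\ell_-}<1$, $s\varepsilon\le c$, and $\lambda=M\varepsilon$.

## 5 Numerical Illustration

For the estimator of [1], $\sqrt\kappa$ corresponds to $\operatorname{cond}(\Sigma_0)$. Evaluating Theorems 4.2 and 4.4 at the factors used in the simulations of [1] gives the following worst-case ranges.

| $\rho$ | $O(s)$ selected indices guaranteed | Exponential examples exist |
|---|---|---|
| 1.2 | $\sqrt\kappa<6$ | $\sqrt\kappa>11$ |
| 1.5 | $\sqrt\kappa<3$ | $\sqrt\kappa>5$ |
| 2 | $\sqrt\kappa<2$ | $\sqrt\kappa>3$ |

## 6 Discussion and Conclusion

The acceleration factor of GISS$^\rho$ has critical value $1+(1+o(1))/\sqrt\kappa$ for large $\kappa$, and $(2+o(1))/\delta$ for small restricted isometry constant $\delta$.

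We have not determined $\rho_c(\kappa)$ exactly at a fixed $\kappa$. Our counterexamples are worst-case constructions in which only the target column of $\Omega_0$ is required to be sparse. Typical instances may tolerate much larger factors, as the experiments in [1] suggest.

## Appendix

### A.1 Proof of Theorem 4.2

Fix $K\ge0$ such that $J=S\cup I_K$ has at most $m$ elements, and fix a finite $T>0$ in $[t_K,t_{K+1}]$. Put $(\tau_k,J_k)=(t_k,I_k)$ for $k\le K$, and $(\tau_{K+1},J_{K+1})=(T,J)$.

Let $\bar\beta$ be the fit on $J$, and put $\Delta=\bar\beta-\beta^*$ and $Z=T\nu/\sqrt\mu$. Since $(H\Delta)_J=\xi_J$, condition (A) gives $T\|\Delta\|_H\le Z$.

Let $x(t)=\bar\beta-\beta(t)$, let $x_k=\bar\beta-\beta_k$ for $k\le K$, and let $x_{K+1}=0$. Then $Hx_k=g_k$ on $J$ for $k\le K$. Define
$$Y_k=\tau_k(x_{k-1}-x_k),\qquad D_k=(HY_k)_J,\qquad Q^2=\sum_k\|Y_k\|_H^2,$$
where $Y_k=0$ unless $1\le k\le K+1$.

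The vector $Y_k$ is supported on $J_k$, and $D_k$ vanishes on $J_{k-1}$. Hence the $Y_k$ are $H$-orthogonal, and $\|x_k\|_H^2=\sum_{l>k}\|Y_l\|_H^2/\tau_l^2$. Summation by parts gives
$$\int_0^Tx(t)\,dt=\sum_kY_k,\qquad \Big\|\int_0^Tx(t)\,dt\Big\|_H^2=Q^2=\int_0^T2t\,\|x(t)\|_H^2\,dt.\tag{4}$$

**Lemma A.1.** We have $T\|\beta_K-\beta^*\|_H\le Q+Z$. Also, $|u_F(T)|_2\le\sqrt L\,(Q+2Z)$ whenever $|F|\le m$.

*Proof.* The first claim follows from $Tx_K=Y_{K+1}$. For the second, write
$$u(T)=T\xi+H\Big(\sum_kY_k-T\Delta\Big).$$
The Cauchy–Schwarz inequality for $H$ and condition (A) give $|(Hv)_F|_2\le\sqrt L\|v\|_H$ for every $v$. Finally, $T|\xi_F|_2\le\sqrt L Z$. ∎

For $j\in S$, let $k(j)$ be the first $k$ with $j\in J_k$. Define
$$\sigma_j=\max\{\tau_{k(j)-1},\gamma\tau_{k(j)}\},\qquad \gamma_j=\frac{\sigma_j}{\tau_{k(j)}}\in[\gamma,1],\qquad h_j=\tau_{k(j)}\,g_{k(j)-1,j}.$$
By (2), $|u_j|\le1$ on $[0,\sigma_j]$. The overshoot is measured by
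$$\Gamma^2=\sum_{j\in S}(1-\gamma_j^2)^2h_j^2 .$$

**Lemma A.2.** $\sqrt\mu\,Q\le4\sqrt s+\Gamma+2T\nu$.

*Proof.* Since $\langle g_k,\beta_k\rangle=0$, we have
$$\|x_k\|_H^2=\langle g_k,\beta^*\rangle+\langle x_k,H\Delta\rangle\qquad(k\le K).$$
The derivative $\dot u_j$ is constant on $(\sigma_j,\tau_{k(j)})$ and zero on $(\tau_{k(j)},T)$. Integrating by parts on $[0,\sigma_j]$ gives
$$\Big|\int_0^T2t\,\dot u_j\,dt\Big|\le\tau_{k(j)}\big(4+(1-\gamma_j^2)|h_j|\big).$$
Coordinate $j$ of $\beta(t)$ is zero before $\tau_{k(j)}$. So (A) and (4) give
$$\mu\sum_{j\in S}(\beta_j^*)^2\tau_{k(j)}^2\le\int_0^T2t\,\|x(t)-\Delta\|_H^2\,dt\le(Q+Z)^2 .$$
Multiply the first identity by $2t$, integrate, and apply Cauchy–Schwarz to both terms. This yields
$$Q^2\le\mu^{-1/2}(Q+Z)(4\sqrt s+\Gamma)+QZ .$$
The lemma follows because $Q^2-QZ\ge(Q+Z)(Q-2Z)$. ∎

**Lemma A.3.** For $j\in S$ and every integer $k$,
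$$D_{k,j}=h_j\,\mathbb I(k=k(j))-\gamma_jh_j\,\mathbb I(k=k(j)-1)+\zeta_{kj},\qquad(1-\gamma)|\zeta_{kj}|\le4.\tag{5}$$
Consequently, for every integer $W\ge2$,
$$\Gamma\le\theta\sqrt{\frac W{W-1}}\;\sqrt\mu\,Q+4W\sqrt s.\tag{6}$$

*Proof.* For $k\ge k(j)$ and for $k<0$, (5) holds with $\zeta_{kj}=0$. For $0\le l\le k(j)-2$, the bound $|u_j|\le1$ and (2) give
$$(1-\gamma)\tau_{l+1}|g_{l,j}|\le(\tau_{l+1}-\tau_l)|g_{l,j}|\le2.$$
This proves (5) for $0\le k\le k(j)-2$, where $D_{k,j}=\tau_k(g_{k-1,j}-g_{k,j})$. Terms with the factor $\tau_0$ are read as zero. For $k=k(j)-1$,
$$\zeta_{kj}=\tau_kg_{k-1,j}+(\sigma_j-\tau_k)g_{k,j}.$$
The last term equals $u_j(\sigma_j)-u_j(\tau_k)$ and has modulus at most $2$. This completes (5).

For $w\in\mathbb Z$, form the alternating sum $V_w=\sum_{k=w+1}^{w+W}(-1)^kD_k$. Orthogonality and (A) give
$$\sum_w|V_w|_2^2\le LWQ^2.$$
For each $j\in S$, exactly $W-1$ windows contain both $k(j)-1$ and $k(j)$. In these windows the two main terms of (5) add. Since $1-\gamma_j\le1-\gamma$, we get
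$$(1-\gamma_j^2)|h_j|\le(1-\gamma)|V_{w,j}|+4W.$$
Take the Euclidean norm over these pairs $(w,j)$ and divide by $\sqrt{W-1}$ to obtain (6). ∎

*Proof of Theorem 4.2.* Take $W=1+\lceil1/(1-\theta)\rceil$. Then $W\le3/(1-\theta)$ and $\theta\sqrt{W/(W-1)}\le(1+\theta)/2$. If $T\nu\le\sqrt s$, Lemmas A.2 and A.3 give
$$\sqrt\mu\,(Q+2Z)\le\Big(\frac{2(4W+6)}{1-\theta}+2\Big)\sqrt s\le R\sqrt s.\tag{7}$$
If $\rho=1$ and $\nu=0$, then $\Gamma=0$, and Lemma A.2 gives $\sqrt\mu\,Q\le4\sqrt s$.

We now argue by induction from $I_0=\emptyset$. Suppose that $|I_K|\le R^2\kappa s$, so that $|J|\le m$. Suppose also that $t_{K+1}$ is finite and $t_{K+1}\nu\le\sqrt s$. Apply (7) and Lemma A.1 with $T=t_{K+1}$. Every $F\subset I_{K+1}$ with $|F|\le m$ satisfies
$$|F|\le|u_F(T)|_2^2\le R^2\kappa s<m.$$
Hence $|I_{K+1}|\le R^2\kappa s$, and the next fit is unique.

The error bound now follows from (7) and Lemma A.1. If $\nu=0$, the geometric bound follows from $t_{k+1}\ge\rho^k/|b|_\infty$. Letting $T\to\infty$ shows that the last iterate is $\beta^*$. ∎

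### A.2 Proof of Theorem 4.3

The hypothesis forces $\delta<1/9$. Theorem 4.2 therefore covers $\rho\le2$, and we may assume $\gamma\le1/2$. Scale so that $\mu=1-\delta$ and $L=1+\delta$.

Use the notation above with $\nu=0$ and $T=t_{K+1}<\infty$, so that all $\gamma_j$ equal $\gamma$. Work in $\mathbb R^J$ and write $H_{JJ}=I+E$, where $\|E\|_2\le\delta$. Let $h^l$ have entries $h_j$ on $S\cap(J_l\setminus J_{l-1})$ and zero elsewhere. Put $G^2=\sum_l|h^l|_2^2$. Lemma A.2 gives $\sqrt\mu Q\le G+4\sqrt s$.

We first compare $Y_l$ with $h^l$. Their difference vanishes outside $J_l$. On $J_{l-1}$ and on $S\cap J_l$ it equals $-EY_l$. At the remaining coordinates of $J_l$, both $x_{l-1}$ and $Hx_l$ vanish, so the difference equals $\tau_lEx_l$. By (2),
$$\sum_l\tau_l^2\|x_l\|_H^2\le Q^2\sum_{q\ge1}\gamma^{2q}\le Q^2/3.$$
Therefore
$$\Big(\sum_l|Y_l-h^l|_2^2\Big)^{1/2}\le\delta Q\sqrt{\frac4{3\mu}}\le2\delta(G+4\sqrt s).\tag{8}$$

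For $q\ge1$, put $\Lambda_q=\sum_l\langle h^l,Eh^{l-q}\rangle$. The vectors $h^l$ and $Y_{l-q}$ have disjoint supports, so $\langle h^l,EY_{l-q}\rangle=\langle h^l,D_{l-q}\rangle$. By (8) and (5), where now $|\zeta_{kj}|\le8$,
$$\Lambda_q\le-\gamma G^2\,\mathbb I(q=1)+G(9\sqrt s+2\delta^2G).$$

Let $U_w^\pm=\sum_{l=w+1}^{w+W}(\pm1)^lh^l$. The $h^l$ have disjoint supports, so
$$2\delta WG^2\ge\sum_w\big(\langle U_w^-,EU_w^-\rangle-\langle U_w^+,EU_w^+\rangle\big)=-4\sum_{q<W,\ q\text{ odd}}(W-q)\Lambda_q .$$
The weights $4(W-q)$ sum to at most $W^2$. It follows that
$$\big(4(W-1)\gamma-2\delta W-2\delta^2W^2\big)\,G\le9W^2\sqrt s.$$
For $W=\lceil\delta^{-1/2}\rceil$ the coefficient of $G$ is positive, because
$$\frac{2(1-1/W)}{1+\delta W}\ge2(1-2\sqrt\delta-\delta)>2-6\sqrt\delta\ge\rho\delta .$$

Thus $\sqrt\mu Q\le R'\sqrt s$ with $R'=R'(\rho,\delta)$. If $m\ge(1+R'^2\kappa)s$, the induction in Section A.1 gives $|I_k|\le R'^2\kappa s$ for all $k$. At termination $H(\beta^*-\beta_k)=0$, and (A) implies $\beta_k=\beta^*$. ∎

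### A.3 Proof of Theorem 4.4

We construct a run whose residual decays like $r^k$, with $\rho r>1$. Put $L=\sqrt\kappa$ and $\mu=1/L$.

**Step 1: parameters.** We claim that there are $r\in(\gamma,1)$, $a\in(0,r]$ and $c,\alpha>0$ such that, for all complex $z$ with $|z|=1$,
$$\frac{(1-ar)^2}{|1-az|^2}+c^2|1-rz|^2+\alpha^2\frac{|1-rz|^2}{|1-az|^2}+\frac{c^2(r-a)^2}{\alpha^2}<(L+\mu)\,c\,(1-r^2).\tag{9}$$
The sum of the first two terms is convex in $\operatorname{Re}z$, so it is largest at $z=1$ or $z=-1$.

Suppose first that $\theta>2L/(L+1)$. Choose $\gamma<r<(L-1)/(L+1)$, $a=r$ and $c=1$. The left side of (9) is at most $2(1+r^2)+\alpha^2$. Since $L>(1+r)/(1-r)$, the right side exceeds $2(1+r^2)$. Any small $\alpha$ works.

Otherwise, (3) gives $1+13\kappa^{-1/4}<\theta<2$. Define $\eta>0$ by $L\eta^2=1+13\kappa^{-1/4}$. Then $\eta<\sqrt2\,\kappa^{-1/4}<1/9$, so $L\eta^2>1+9\eta$. Choose
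$$r=1-\eta^2>\gamma,\qquad a=1-\eta,\qquad\alpha^2=\eta,\qquad c=\tfrac12 .$$
The first two terms of (9) sum to at most
$$\max\{(1+\eta)^2+\eta^4/4,\ 1+\eta^2\}<1+\tfrac52\eta.$$
The third is at most $4\eta$, because $r-a\le|1-az|$. The fourth is at most $\eta/4$. So the left side is below $1+7\eta$. The right side exceeds $(1+9\eta)(1-\eta^2/2)>1+7\eta$. This proves (9).

**Step 2: an infinite matrix.** In $\ell_2(\mathbb Z;\mathbb R^2)$, call the two coordinates at each site *true* and *false*. Define sequences $x$ and $y$ by
$$x_l=(r^l,0),\qquad y_l=\big(c\,\mathbb I(l=0),\ \alpha a^l\big)\qquad(l\ge0),$$
$$x_{-l}=\big(a^l,\ c(r-a)r^{l-1}/\alpha\big),\qquad y_{-l}=0\qquad(l\ge1).$$
Their transforms $\hat x(z)=\sum_lx_lz^l$ and $\hat y(z)=\sum_ly_lz^l$ are
$$\hat x=\Big(\frac{1-ar}{(1-rz)(1-a\bar z)},\ \frac{c(r-a)\bar z}{\alpha(1-r\bar z)}\Big),\qquad\hat y=\Big(c,\ \frac\alpha{1-az}\Big).$$
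The identity $(1-ar)(1-rz)+(r-a)(z-r)=(1-r^2)(1-az)$ gives
$$\hat x^*\hat y=\frac{c(1-r^2)}{|1-rz|^2}>0.$$

Hence (9) says that $|\hat x|^2+|\hat y|^2<(L+\mu)\hat x^*\hat y$. With $\phi=\hat y-\mu\hat x$, this is $|\phi|^2<(L-\mu)\hat x^*\phi$. Define
$$\hat H(z)=\mu I+\frac{\phi\phi^*}{\hat x^*\phi}.$$
This matrix is Hermitian and continuous in $z$. It satisfies $\hat H\hat x=\hat y$ and $\hat H(\bar z)=\overline{\hat H(z)}$. By compactness, its eigenvalues lie in $[\mu,L']$ for some $L'\in(1,L)$.

Thus $\hat H$ defines a real symmetric shift-invariant operator $\mathcal H$, with spectrum in $[\mu,L']$ and $\mathcal Hx=y$. Put $x^{(k)}_l=r^kx_{l-k}$ and $y^{(k)}_l=r^ky_{l-k}$. Then $\mathcal Hx^{(k)}=y^{(k)}$.

**Step 3: a finite matrix.** Let $P$ project onto the sites $l\ge0$, and let $\mathcal H_+=(P\mathcal H^{-1}P)^{-1}$ on the range of $P$. For $k\ge0$ we have $Py^{(k)}=y^{(k)}$, and so $\mathcal H_+Px^{(k)}=y^{(k)}$.

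Fix a depth $d\ge1$. Let $v$ be the normalized restriction of $x$ to the sites $l\ge d$. Consider the space with orthonormal basis consisting of $v$ and the $2d$ coordinates at sites $0,\dots,d-1$. Let $H_0$ be the compression of $\mathcal H_+$ to this space. Its spectrum lies in $[\mu,L']$, and the space contains $Px^{(k)}$ for $0\le k\le d$.

Take the target $Px$. The vector $Px-Px^{(k)}$ is supported on the sites below $k$. Its gradient is the projection of $y^{(k)}$, which vanishes on those sites. It is therefore the fit on those sites. For $k<d$, the nonzero entries of its gradient are:

- $cr^k$, at the true coordinate of site $k$;
- $\alpha r^ka^{l-k}$, at the false coordinate of site $l$, for $k\le l<d$.

For $k=d$, the gradient is a nonzero multiple of $v$, and the squared $H_0$-norm of the error is $cr^{2d}$.

**Step 4: splitting coordinates.** Replace the true coordinate at site $0$ by $N$ copies, and the false coordinate at site $l$ by $N_l$ copies. Let $V$ be the isometry sending each old basis vector to the normalized sum of its copies. Put
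$$H'=VH_0V^T+\mu(I-VV^T),\qquad\beta'=VPx.$$
The spectrum remains in $[\mu,L']$. Since $H'V=VH_0$, the map $V$ carries the fits and gradients of Step 3 to those of $(H',H'\beta')$. The target $\beta'$ has $N+d$ nonzero entries.

Fix $N$ with $(\rho-1)\alpha\sqrt N\ge2c$. Define
$$T_0=0,\qquad T_1=\rho\sqrt N/c,\qquad T_{k+1}=\rho\big(T_k+1/(cr^k)\big)\quad(1\le k<d).$$
Then $T_k\ge\rho^k\sqrt N/c$ for $k\ge1$. On $[0,T_{l+1}]$, let $U_l$ be the continuous increasing function with $U_l(0)=0$ and slope $\alpha r^ka^{l-k}$ on $(T_k,T_{k+1})$. We have
$$U_l(T_{l+1})-U_l(\gamma T_{l+1})=(1-\gamma)T_{l+1}\alpha r^l\ge2(\rho r)^l .$$
Choose $\sqrt{N_l}=\lceil U_l(T_{l+1})\rceil-1$. Then
$$U_l(\gamma T_{l+1})<\sqrt{N_l}<U_l(T_{l+1}),\qquad N_l\ge(\rho r)^{2l}.\tag{10}$$

Consider the run on $(H',H'\beta')$ with the factor $\rho$ applied at the first step too. We show by induction that, for $k\le d$, its $k$th time is $T_k$ and its $k$th set consists of the sites below $k$.

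Assume this up to some $k<d$. The true coordinates at site $k$ have dual value $0$ at $T_k$ and reach $1$ at $\gamma T_{k+1}$. The later true coordinates and $v$ stay at $0$. A false copy at site $l\ge k$ has dual value $U_l(t)/\sqrt{N_l}$. By (10), none of these reaches $1$ by time $\gamma T_{k+1}$, so the next time is $T_{k+1}$. At that time the copies at site $k$ exceed $1$, and the later copies are strictly below $1$. This completes the induction. One final step selects $v$.

This run is stable under perturbation. Indeed,
$$\frac1{t^*_{k+1}-t_k}=\max_{j\notin I_k}\max\Big\{\frac{g_{k,j}}{1-u_j(t_k)},\ \frac{-g_{k,j}}{1+u_j(t_k)}\Big\}$$
is continuous in the gradient and the dual variable, and all selection inequalities above are strict. Small changes in the gradients, the starting time and the starting dual variable therefore leave the sets unchanged.

**Step 5: proof of (a).** Let $B=(H')^{1/2}$. For $\epsilon>0$, define
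$$\Sigma_0=\begin{pmatrix}1+\epsilon^2\beta'^TB\beta'&-\epsilon\beta'^TB\\-\epsilon B\beta'&B\end{pmatrix}.$$
This matrix is positive definite, and $\Omega_0e_1=(1,\epsilon\beta')$ has $s=N+d+1$ nonzero entries. As $\epsilon\to0$, we have $\Sigma_0^2\to\operatorname{diag}(1,H')$. For small $\epsilon$, the spectrum of $\Sigma_0^2$ therefore lies in an interval that contains $1$, does not depend on $d$, and has endpoint ratio less than $\kappa$.

Rescale the right-hand side to
$$b=\Sigma_0e_1/\epsilon=(\epsilon^{-1}+O(\epsilon),\ -B\beta').$$
For small $\epsilon$, the first step selects only coordinate $1$. At that step, the time and all other dual coordinates are $O(\epsilon)$.

Once coordinate $1$ is selected, the gradients do not depend on the first entry of the target $(\epsilon^{-1},\beta')$. As $\epsilon\to0$ they converge to the gradients of Step 4. By stability, for small $\epsilon$ the rest of the run follows Step 4 and selects all indices. The same holds for nearby covariance matrices. Finally, $p\ge(\rho r)^{2(d-1)}$ by (10), and $N$ does not depend on $d$. This proves (a).

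**Step 6: proof of (b).** In the run of Step 5, the set $I_{d+1}$ omits only $v$. Let $f_k=e_1/\epsilon-\Sigma_0\beta_k$ be the residuals, and write $f_{d+1}=\varrho f$ with $\varrho>0$ and $|f|_2=1$. By orthogonality, $\langle f,f_k\rangle=\varrho$ for $k\le d+1$. As $\epsilon\to0$,
$$t_{d+1}\varrho\to T_d\sqrt c\,r^d\ge\sqrt{N/c}\,(\rho r)^d.$$
For large $d$ and small $\epsilon$, choose an integer $N'$ with
$$\gamma t_{d+1}\varrho<\sqrt{N'}<t_{d+1}\varrho.$$
Then $N'$ is exponentially large in $s$. Let $w\in\mathbb R^{N'}$ have all entries $1/\sqrt{N'}$, and set
$$A=\begin{pmatrix}\Sigma_0&fw^T\\0&I-ww^T\end{pmatrix},\qquad H=A^TA,\qquad\beta^*=(\epsilon^{-1},\beta',0).$$

On $m$-sparse unit vectors, $A$ differs from $\operatorname{diag}(\Sigma_0,I)$ by at most $\sqrt{2m/N'}$ in norm. By the spectral margin in Step 5, (A) holds with $m=\lfloor c_1N'\rfloor$, where $c_1>0$ does not depend on $d$.

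Until it is selected, each new coordinate has dual value $t\varrho/\sqrt{N'}$. By the choice of $N'$, the new coordinates leave $t_1,\dots,t_{d+1}$ unchanged, and all of them are selected at $t_{d+1}$.

The selected columns are linearly independent, since $I-ww^T$ has kernel spanned by $w$, and $f$ is orthogonal to the selected columns of $\Sigma_0$. Their fit is $(\beta_{d+1},\varrho w)$, which has zero residual. The algorithm stops there, with at least $N'$ false nonzero entries and without selecting $v$. ∎

**Remark A.4.** The matrix
$$\frac1{\kappa+1}\begin{pmatrix}2\kappa&\sqrt\kappa(\kappa-1)\\\sqrt\kappa(\kappa-1)&\kappa^2+1\end{pmatrix}$$
has eigenvalues $1$ and $\kappa$. Take the target $(1,0)$, and split the coordinates into $s$ and $N$ copies as in Step 4, with $\mu=1$. If $N\le s(\kappa-1)^2/(4\kappa)$, all $N$ false copies maximize $|b_j|$ and are selected at the first step.

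### A.4 Proofs of Theorem 4.1 and the corollaries

*Proof of Theorem 4.1.* The condition $\theta<1$ is equivalent to $(\sqrt\kappa-1)(\rho-1)<1$. The condition $\theta>2\sqrt\kappa/(\sqrt\kappa+1)$ is equivalent to $(\sqrt\kappa-1)(\rho-1)>2$. Theorems 4.2 and 4.4 therefore give the two bounds. They also give
$$1\le(1-1/\rho_c)\sqrt\kappa\le1+13\kappa^{-1/4},$$
which proves the limit as $\kappa\to\infty$. Theorem 4.3 gives $\rho_c\ge(2-6\sqrt\delta)/\delta$. Since $\delta/(\sqrt\kappa-1)\to1$ as $\kappa\to1$, this and the upper bound prove the other limit. ∎

*Proof of Corollary 4.5.* Take $\beta^*=\Omega_0e_i$ and $H=\Sigma_n^2$. Both $\|\Sigma_n-\Sigma_0\|_2$ and $\nu$ are $O_P(n^{-1/2})$. For the first claim, choose $T_n$ with $\lambda_nT_n\to\infty$ and $T_n/\sqrt n\to0$. With probability tending to one, Theorem 4.2 applies at $T_n$, and
$$|e_i-\Sigma_n\beta(T_n)|_2\le\|\beta(T_n)-\beta^*\|_H+|(\Sigma_0-\Sigma_n)\beta^*|_2\le\lambda_n.$$
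So (1) holds by time $T_n$, when at most $R^2\kappa s$ indices have been selected.

For the second claim, the sample run has the same sets as the population run with probability tending to one. Its residuals before the last step converge in probability to nonzero vectors. Since $\lambda_n\to0$, rule (1) first holds when all indices have been selected. ∎

*Proof of Corollary 4.6.* With $\beta^*=\omega$, both cases have $|\xi|_\infty\le\lambda$. In the first case, $\|\Sigma_n-\Sigma_0\|_2\le p\varepsilon$. In the second, every $m\times m$ principal submatrix of $\Sigma_n-\Sigma_0$ has norm at most $m\varepsilon$.

Choose $[\mu,L]$ slightly larger than $[\ell_-^2,\ell_+^2]$ or $[\ell_-,\ell_+]$, respectively, keeping $\theta<1$. For small $c$, condition (A) holds with $m=\lceil(1+R^2\kappa)s\rceil$, and $T=c/\lambda$ satisfies $T\nu\le c\sqrt m\le\sqrt s$. Apply Theorem 4.2. ∎

## References

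1. D. Lv and X. Zhang. A greedy algorithm for sparse precision matrix approximation. arXiv:1907.00723, 2019.
2. M. Moeller and X. Zhang. Fast sparse reconstruction: greedy inverse scale space flows. *Math. Comp.* 85 (2016), 179–208.
3. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106 (2011).
4. M. Burger, M. Möller, M. Benning and S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.* 82 (2013).
5. S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.* 41 (2016).
6. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57 (2011).
7. K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.
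8. H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
9. L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23 (2013).
10. Q. Lin and L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.* 60 (2015).
11. Y. Jiao, B. Jin and X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.
12. C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36 (2008).
13. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
14. W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135 (2015).
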